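# Root-n inference for mean regression with many covariates and infinite-variance asymmetric or heteroskedastic errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one coefficient of a fixed-design linear model in which the number of covariates may be proportional to the sample size $n$. No sparsity is assumed. The errors are independent with a bounded moment of order $\alpha\in(1,2)$, and the coefficient is assumed to have an unbiased linear estimator with weights of order $1/n$.

For symmetric, arbitrarily heteroskedastic errors, we construct an unbiased root-$n$ estimator by convex programming. It requires only that the leverages stay away from one and that the correlations between least squares residuals stay away from $\pm1$. This covers every design whose leverages are at most $h<1/2$. The constant $1/2$ is sharp: for one design with all leverages equal to $1/2$, no estimator improves on the rate $n^{1/\alpha-1}$. With a slowly growing robustification parameter and nondegenerate errors, the estimator is asymptotically normal and has a conservative standard error.

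When each error is the sum of an identically distributed asymmetric term and a symmetric heteroskedastic term, we obtain the root-$n$ rate for every design whose leverages are below an absolute constant. The best constant for this second model is not determined.

*Keywords:* Confidence interval; Huber loss; Infinite variance; Leverage; Many covariates

## 1. Introduction

Regressions with fixed effects, saturated interactions or long lists of controls often spend a sizeable fraction of their observations on nuisance parameters, which need not be sparse. Least squares still estimates a typical coefficient at the rate $n^{-1/2}$ if the errors have finite variance. Under fourth moment conditions, Cattaneo et al. (2018) and Kline et al. (2020) provide the corresponding inference. If the errors have only a moment of order $\alpha<2$, the guaranteed rate of least squares falls to $n^{1/\alpha-1}$.

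Robust losses restore the root-$n$ rate when the effective dimension is small. Han et al. (2022) show this for a debiased Huber estimator. They need only a first moment, and they treat two error models: identically distributed asymmetric errors with an intercept, and symmetric heteroskedastic errors. They assume sub-Gaussian covariates, a sparse coefficient vector and a sparse row of the precision matrix, and they leave heavy-tailed predictors open. Without sparsity, the theory of Huber (1973), Portnoy (1985) and Mammen (1989) requires the dimension $d$ to be polynomially smaller than $n$. The intervals of Xie et al. (2025), which tolerate arbitrary noise contamination, require $d^2\lesssim n$.

For $d$ proportional to $n$, exact asymptotics of M-estimators are known for Gaussian and related random designs (El Karoui et al., 2013; Donoho and Montanari, 2016; Adomaityte et al., 2023; Zhou et al., 2026). The closest fixed-design work is Lei et al. (2018). It assumes a strongly convex loss and sub-Gaussian errors, and its conditions exclude analysis-of-variance designs. The permutation test of Wen et al. (2025) allows $d<n/2$ and infinite variance. Its power guarantee, proved for a random regressor of interest, is at the rate $n^{1/\alpha-1}$. To our knowledge, it has not been known which fixed designs permit root-$n$ inference when the variance is infinite and the leverages do not vanish.

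This article gives a sufficient condition that can be read from the hat matrix. No least squares residual should be nearly degenerate, and no two should be nearly perfectly correlated. Under this condition, symmetric heteroskedastic errors with any moment $\alpha>1$ allow root-$n$ inference on every coefficient that has weights of order $1/n$. In terms of the maximal leverage, the worst-case threshold is exactly $1/2$. Below a smaller absolute constant, the same rate holds in a model containing both error structures of Han et al. (2022) and their sum.

Several ingredients are familiar. Anscombe (1960) noted that perfectly correlated residuals obstruct the location of an outlier. The link between the Huber loss and penalized outlier estimation is discussed by She and Owen (2011). Recovering a quantity from a finite difference of optimal values is a standard device of statistical mechanics, and pairwise differencing is a standard way to obtain symmetry (Honoré and Powell, 1994). The new element is a multilevel Huber-type program. Its value is a sum of one-observation terms plus an interaction that has variance of order $n$, although the errors themselves have no variance.

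Section 2 treats symmetric errors and gives the lower bound. Section 3 treats asymmetric errors. Section 4 lists examples, and Section 5 records what remains open. Proofs are in Appendix A.

## 2. Heteroscedastic linear model with symmetric errors

### 2.1. Model and estimation method

Let
$$Y_i=\mu^*+X_i^\top\beta^*+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $X_i\in\mathbb R^d$ is nonrandom and $(\mu^*,\beta^*)$ is unrestricted. Let $Z$ be the matrix with rows $(1,X_i^\top)$, and let $H$ be the orthogonal projection onto its column space. The leverages are the diagonal entries $H_{ii}$. Put
$$M=I-H,\qquad m_i=M_{ii},\qquad c_i=M_{\cdot i}/\sqrt{m_i},\qquad C_{il}=c_i^\top c_l=\frac{M_{il}}{\sqrt{m_im_l}} .$$
Thus $C_{il}$ is the correlation that residuals $i$ and $l$ would have under white noise.

Fix a coordinate $j$ and weights $a\in\mathbb R^n$ that are orthogonal to every column of $Z$ except $X_{\cdot j}$, with $a^\top X_{\cdot j}=1$. Then $a^\top Y=\beta_j^*+a^\top\epsilon$. We will use the residual vector $MY=M\epsilon$ to remove the heavy-tailed part of $a^\top\epsilon$.

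Let $\lambda<1$ be a bound on $|C_{il}|$ for $i\ne l$, and set $\omega=(1-\lambda)/5$. Choose a robustification parameter $\tau>0$ and a number $t\in(0,\omega]$. For levels $k=0,1,\dots$, define
$$\eta_k=2^{-(2-\alpha)k},\qquad g_k=\sum_{p=0}^k2^{(\alpha-1)p}.$$
For $b\in[-t,t]^n$, let
$$L(b)=\min_{z_0,z_1,\ldots\in\mathbb R^n}\ \sum_{k\ge0}\Big\{\frac{\eta_k}{2}\Big\|z_k-\frac{MY}{\tau}\Big\|_2^2+\frac{10}{t\eta_k}\sum_{i=1}^n\Big(\Big|b_i+\sum_{p\le k}\eta_p\,c_i^\top z_p\Big|-g_k\Big)_+^2\Big\}.\tag{2}$$
With $A=\max_i|a_i|/\sqrt{m_i}$ and $b_i=ta_i/(A\sqrt{m_i})$, the estimator is
$$\widehat\beta_j=a^\top Y-T(a),\qquad T(a)=\frac{A\tau}{2t}\{L(b)-L(-b)\}.\tag{3}$$
The correction $T(a)$ is defined in this way for every vector $a$, with $T(0)=0$.

To interpret (2), write $\psi_\tau(x)=\max\{-\tau,\min(x,\tau)\}$ for the Huber score. The vector of fitted Huber scores is the projection of $MY$ onto $\{z:Z^\top z=0,\ \|z\|_\infty\le\tau\}$. Level $0$ of (2) is a standardized, penalized version of this projection, and level $k$ acts on errors of size about $2^k\tau$. An isolated outlier, however large, brings the $k$th partial sum of its own row to at most about $g_k$. It brings that of any other row to at most about $\lambda g_k$, where the penalty is zero.

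Problem (2) is a finite convex quadratic program. Comparison with $z=0$ bounds all the partial sums by a constant multiple of $\|MY\|_2/\tau$, so only $O\{\log(2+\|MY\|_2/\tau)\}$ levels can be penalized.

For the standard error, let $\widetilde\epsilon=\tau z_0$, where $z$ solves (2) at $b=0$, and put
$$\widehat s^{\,2}=\sum_{i=1}^na_i^2\,\widetilde\epsilon_i^{\,2}/m_i^2 .$$
This is the HC3 formula (MacKinnon and White, 1985) applied to the cleaned residuals.

### 2.2. Theoretical results

We use the following conditions.

(C1) The errors are independent and symmetric about zero, and $\max_iE|\epsilon_i|^\alpha\le\nu^\alpha$ for some $\alpha\in(1,2)$ and $\nu>0$.

(C2) $\min_im_i\ge m_0>0$ and $\max_{i\ne l}|C_{il}|\le\lambda<1$.

(C3) $\|a\|_\infty\le K/n$.

(C4) $n\sum_ia_i^2E\min(\epsilon_i^2,\nu^2)\ge c_0>0$.

Condition (C1) requires neither densities nor identical distributions. It remains true when $\alpha$ is lowered, so the method needs only a lower bound, greater than one, on the number of moments.

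If $\max_iH_{ii}\le h<1/2$, then $|H_{il}|\le h$, and (C2) holds with
$$m_0=1-h,\qquad\lambda=h/(1-h).\tag{4}$$

By linear programming duality, the smallest possible $\|a\|_\infty$ is the reciprocal of the $\ell_1$ distance from $X_{\cdot j}$ to the span of the other columns. So (C3) can be met exactly when the least absolute deviation regression of $X_{\cdot j}$ on those columns has mean absolute residual at least $1/K$. No tail condition is placed on the covariates. Condition (C4) rules out degeneracy and is used only in Theorem 2.

Write $\tau_i=\tau/\sqrt{m_i}$ and $s_\tau^2=\sum_ia_i^2E\psi_{\tau_i}^2(\epsilon_i)$. The first theorem compares the corrected sum with the infeasible sum in which the true errors are truncated.

**Theorem 1.** *Assume (C1) and (C2). For every $a\in\mathbb R^n$, $\tau>0$ and $t\in(0,\omega]$, the variable $a^\top\epsilon-T(a)$ is symmetric about zero, and*
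$$\Big[E\Big\{a^\top\epsilon-T(a)-\sum_{i=1}^na_i\psi_{\tau_i}(\epsilon_i)\Big\}^2\Big]^{1/2}\le3t\,s_\tau+C\,t^{-3/2}\sqrt n\,\|a\|_\infty\,\nu\Big(\frac\nu\tau\Big)^{\alpha-1},\tag{5}$$
*where $C$ depends only on $\alpha$, $\lambda$ and $m_0$. The result also holds for a matrix $Z$ without an intercept column.*

Since $\psi_{\tau_i}^2(x)\le\tau_i^{2-\alpha}|x|^\alpha$, we have $s_\tau\le C\|a\|_2\,\nu^{\alpha/2}\tau^{1-\alpha/2}$. Under (C3), any fixed $\tau$ and $t$ therefore give the root-$n$ rate. Chebyshev's inequality then gives an interval.

**Corollary 1.** *Assume (C1)–(C3), and take $\tau=\nu$ and $t=\omega$. Then $\widehat\beta_j$ is unbiased, and for every $n$ and $(\mu^*,\beta^*)$,*
$$E(\widehat\beta_j-\beta_j^*)^2\le C_0^2K^2\nu^2/n,$$
*where $C_0$ depends only on $\alpha$, $\lambda$ and $m_0$. For $0<\xi<1$, the interval $\widehat\beta_j\pm C_0K\nu/\sqrt{n\xi}$ has coverage at least $1-\xi$.*

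This interval uses the moment bound $\nu$. The next one does not, at the price of a factor in its length that may diverge arbitrarily slowly.

**Theorem 2.** *Assume (C1)–(C4) with constants that do not depend on $n$. Let $\tau\to\infty$ with $\tau=o(\sqrt n)$, and take $t=\min\{\omega,\tau^{-(\alpha-1)/2}\}$. Then $(\widehat\beta_j-\beta_j^*)/s_\tau\to N(0,1)$ in distribution. Moreover, for $0<\xi<1$,*
$$\liminf_{n\to\infty}P\big\{\beta_j^*\in[\widehat\beta_j\pm\widehat s\,\Phi^{-1}(1-\xi/2)]\big\}\ge1-\xi,$$
*where $\Phi$ is the standard normal distribution function, and $\widehat s=O_p(n^{-1/2}\tau^{1-\alpha/2})$.*

By (4), these results cover every design with leverages at most $h<1/2$. The constant cannot be raised.

**Theorem 3.** *Let $\alpha\in(1,2)$, $\nu>0$, and let $n$ be a multiple of 4. There is a design with all leverages equal to $1/2$ for which (C3) holds with $j=1$ and $K=2$. There is also a known, symmetric, absolutely continuous error law with $E|\epsilon|^\alpha\le\nu^\alpha$ such that, with this design and i.i.d. errors from this law, every estimator $\widetilde\beta_1$ satisfies*
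$$\sup_{\mu^*,\beta^*}P\big(|\widetilde\beta_1-\beta_1^*|\ge\nu n^{1/\alpha-1}\big)\ge1/7 .$$

So at leverage $1/2$ no robust method can guarantee a better rate than least squares.

**Remark 1.** For the root-$n$ rate, (C3) can be weakened to $\bar a:=(n^{-1}\sum_i|a_i|^p)^{1/p}\le K/n$ for some $p>\alpha/(\alpha-1)$. Let $a^{(0)}$ collect the entries with $|a_i|\le\bar a$. For $k\ge1$, let $a^{(k)}$ collect those with $2^{k-1}\bar a<|a_i|\le2^k\bar a$, of which there are at most $n2^{-p(k-1)}$. Correct $a^{(k)}$ using $t=\omega$ and $\tau=\nu2^{kp/\alpha}$. By Theorem 1, its root mean squared error is at most
$$C\nu\sqrt n\,\bar a\,2^{k\{1-p(\alpha-1)/\alpha\}},$$
with $C$ now depending also on $p$. These bounds are summable in $k$.

## 3. Linear model with asymmetric errors

### 3.1. Model and estimation method

We return to (1) under the following assumption.

(D1) The errors are independent, $\max_iE|\epsilon_i|^\alpha\le\nu^\alpha$ for some $\alpha\in(1,2)$, and $\epsilon_i-\epsilon_l$ is symmetric about zero for all $i\ne l$.

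The symmetry requirement holds if $\epsilon_i=\epsilon_i'+\epsilon_i''$, where all $2n$ terms are independent, the $\epsilon_i'$ have a common arbitrary law, and each $\epsilon_i''$ has its own symmetric law. The errors may thus be asymmetric and heteroskedastic at once.

A *matching* is a set of disjoint pairs of observations. Differencing (1) within the pairs of a matching gives a linear model that satisfies (C1) with $2\nu$ in place of $\nu$. If the differenced model satisfies the remaining conditions, Section 2 applies to it directly. A given matching may, however, create high leverages or destroy (C3). To cover all designs of small leverage, we combine many matchings.

**Proposition 1.** *There is an absolute constant $h_0>0$ with the following property. If $\max_iH_{ii}\le h_0$, there are matchings $P_1,P_2,P_3$ on disjoint sets of observations such that every matching containing one of them has a differenced design with leverages at most $1/3$.*

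Because the model has an intercept, $\sum_ia_i=0$. Hence
$$a^\top\epsilon=\frac1n\sum_{i<l}(a_i-a_l)(\epsilon_i-\epsilon_l).\tag{6}$$
Every pair $\{i,l\}$ avoids the observations of at least one $P_u$. Classify the pairs by the smallest such $u$ and by the value of $i+l$ modulo $n$. This partitions the pairs into $3n$ matchings $E_1,\dots,E_{3n}$, and each $E_r\cup P_{u(r)}$ is again a matching.

In the differenced model of $E_r\cup P_{u(r)}$, give weight $a_i-a_l$ to each pair $\{i,l\}\in E_r$ and weight zero to the other pairs. Let $T_r$ be the resulting correction (3), computed with $\tau=\nu$ and $t=1/10$. Define
$$\widehat\beta_j^{\,avg}=a^\top Y-\frac1n\sum_{r=1}^{3n}T_r .$$

### 3.2. Theoretical results

(D2) $\max_iH_{ii}\le h_0$, with $h_0$ as in Proposition 1.

**Theorem 4.** *Assume (D1), (D2) and (C3). Then $\widehat\beta_j^{\,avg}$ is unbiased, and*
$$E(\widehat\beta_j^{\,avg}-\beta_j^*)^2\le C_1^2K^2\nu^2/n,$$
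*where $C_1$ depends only on $\alpha$. For $0<\xi<1$, the interval $\widehat\beta_j^{\,avg}\pm C_1K\nu/\sqrt{n\xi}$ has coverage at least $1-\xi$.*

**Remark 2.** The errors in Theorem 3 satisfy (D1), so the leverage threshold under (D1) lies in $[h_0,1/2]$. The constant $h_0$ is small. The matchings in Proposition 1 depend only on the design, but we obtain them from an existence theorem and do not give a fast algorithm for finding them.

## 4. Examples

*Stratified experiments.* Suppose each stratum-by-treatment cell has its own mean and $J$ observations, and the target is the average treatment effect. Then $m_0=1-1/J$, $\lambda=1/(J-1)$ and $K=2$. Corollary 1 applies when $J\ge3$. The design in Theorem 3 is the case $J=2$.

*Two-way fixed effects.* When all $m_i>0$, we have $|C_{il}|=1$ exactly when some nonzero vector in the column space of $Z$ is supported on $\{i,l\}$. For a connected worker–firm graph with no other covariates, this means that deleting observations $i$ and $l$ disconnects the graph. Condition (C2) is then a quantitative form of three-edge-connectivity.

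*Dense designs.* Suppose the covariates are independent standard normal, independent of the errors, and $d/n\to\kappa<1$. Concentration on the sphere gives $\min_im_i\to1-\kappa$ and $\max_{i\ne l}|C_{il}|\to0$ in probability. The least squares weights satisfy the condition of Remark 1 with probability tending to one. Thus Section 2 also covers leverages well above $1/2$.

## 5. Concluding remarks

For symmetric heteroskedastic errors with $\alpha>1$ moments and coefficients satisfying (C3), a finite variance is unnecessary for root-$n$ inference as long as the leverages stay below $1/2$. At $1/2$ this fails. For asymmetric errors satisfying (D1), we have shown that a positive threshold exists, but we have not located it.

Three further questions remain open: errors with only a first moment, contrasts whose weights are concentrated on a few observations, and the efficiency bound at nonvanishing leverage. We have not tried to optimize the constants, and we have not examined the numerical performance of the method.

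## Appendix A. Proofs

Throughout, $C$ denotes a constant that depends only on $\alpha$, $\lambda$ and $m_0$. In particular, it does not depend on $t$. Note that $t\le\omega\le1/5$. Put $\rho(y)=\min(y^2,|y|^\alpha)$.

### A.1. One observation

Let $\mathcal H$ be the Hilbert space of real sequences with $\langle r,r'\rangle=\sum_k\eta_kr_kr_k'$. It contains the constant sequence $\mathbf 1$, because $\alpha<2$. For a scalar $b\in[-t,t]$, define
$$U_k(r)=\sum_{p\le k}\eta_pr_p,\qquad Q_b(r)=\sum_k\frac{10}{t\eta_k}\big(|b+U_k(r)|-g_k\big)_+^2,\qquad\Gamma_b(r)=\tfrac12\|r\|^2+Q_b(r),$$
$$\mathcal E(r)=\|r\|^2+\sum_k\eta_k^{-1}U_k(r)^2\,I\{|U_k(r)|>\omega g_k\}.$$
Since $|U_k(r)|\le\|\mathbf 1\|\|r\|$ and $g_k\to\infty$, only finitely many terms of $Q_b$ are nonzero on any bounded set. So $Q_b$ is convex and differentiable, with $Q_b(0)=0$. Put
$$s_k(r)=\frac{20}{t\eta_k}\,\mathrm{sign}\{b+U_k(r)\}\,\big(|b+U_k(r)|-g_k\big)_+ .$$
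Then $\langle\nabla Q_b(r),r'\rangle=\sum_ks_k(r)U_k(r')$, and the $p$th coordinate of $\nabla Q_b(r)$ is $\sum_{k\ge p}s_k(r)$.

We will use the following elementary facts:
$$\sum_{p\le k}\eta_p\le g_k,\qquad 2^{(\alpha-1)k}\le g_k\le C2^{(\alpha-1)k},\qquad g_{k+1}\le3g_k,\qquad g_{k+p}\ge2^{(\alpha-1)p}g_k,\qquad\eta_k\le2\eta_{k+1}.$$

**Lemma A.1.** *For $r,f\in\mathcal H$ and $y\in\mathbb R$:*

(i) $\mathcal E(r)\le C\Gamma_b(r)$;

(ii) $|y\langle\mathbf 1,r\rangle|\le C\rho(y)+C\{\rho(y)\Gamma_b(r)\}^{1/2}$;

(iii) $Q_b(f)+|\langle\nabla Q_b(f),r-f\rangle|\le C\mathcal E(f)/t+C\{\mathcal E(f)\Gamma_b(r)/t\}^{1/2}$.

*Proof.* (i) Write $U_k=U_k(r)$, and fix an integer $p_0$ with $2^{-(\alpha-1)p_0}\le\omega/8$. The terms with $k<p_0$ contribute at most $C\|r\|^2$.

Now let $k\ge p_0$ and $|U_k|>\omega g_k$. With $k'=k-p_0$ we have $g_{k'}\le|U_k|/8$. If $|U_{k'}|\ge|U_k|/2$, then
$$|b+U_{k'}|-g_{k'}\ge|U_k|/2-2g_{k'}\ge|U_k|/4,$$
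so $U_k^2/\eta_k$ is at most $C$ times the $k'$th term of $Q_b(r)$. Otherwise $|U_k|\le2|U_k-U_{k'}|$, and the Cauchy–Schwarz inequality gives $U_k^2/\eta_k\le C\sum_{k'<p\le k}\eta_pr_p^2$. Summing over $k$ proves (i).

(ii) For $|y|\le1$, use the Cauchy–Schwarz inequality. If $2^k\le|y|<2^{k+1}$, then
$$|\langle\mathbf 1,r\rangle|\le|U_k|+\Big(\sum_{p>k}\eta_p\Big)^{1/2}\|r\|\le\omega g_k+C\{\eta_k\mathcal E(r)\}^{1/2}.$$
Both $|y|g_k$ and $y^2\eta_k$ are at most $C|y|^\alpha$. Now apply (i).

(iii) If $s_k(f)\ne0$, then $|U_k(f)|>4g_k/5$, so level $k$ is counted in $\mathcal E(f)$. Also $(|b+U_k(f)|-g_k)_+\le|U_k(f)|$. Hence $Q_b(f)\le10\mathcal E(f)/t$ and $|s_k(f)|\le20|U_k(f)|/(t\eta_k)$. For the same $k$,
$$|U_k(r-f)|\le\big(|b+U_k(r)|-g_k\big)_++4|U_k(f)|.$$
Multiply by $|s_k(f)|$, sum over $k$, and apply the Cauchy–Schwarz inequality to the first part. ∎

Define
$$v_b(y)=\max_{r\in\mathcal H}\{y\langle\mathbf 1,r\rangle-\Gamma_b(r)\},$$
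and let $r^b(y)$ be the unique maximizer. Replacing $r$ by $-r$ shows that $v_b(-y)=v_{-b}(y)$ and $r^b(-y)=-r^{-b}(y)$.

**Lemma A.2.** *For all $y\in\mathbb R$:*

(i) $0\le v_b(y)\le C\rho(y)$ *and* $\Gamma_b(r^b(y))\le C\rho(y)$;

(ii) $|b+U_k(r^b(y))|\le(1+t)g_k$ *for all* $k$;

(iii) $|r^b_0(y)-\psi_1(y)|\le3t|\psi_1(y)|$;

(iv) $\partial v_b(y)/\partial b=r_0^b(y)-y$.

*Proof.* Part (i) follows from Lemma A.1(ii) and comparison with $r=0$.

Write $r=r^b(y)$ and $s_k=s_k(r)$. The first-order condition $y\mathbf 1-r=\nabla Q_b(r)$ gives
$$r_{k+1}-r_k=s_k,\qquad y=r_0+\sum_ks_k.\tag{7}$$

(ii) Let $W_k=b+U_k(r)$, $W_{-1}=b$ and $x=\max\{1,\sup_{k\ge0}|W_k|/g_k\}<\infty$. Since $\eta_kr_k=W_k-W_{k-1}$, (7) yields
$$(|W_k|-g_k)_+=\frac{t\eta_k}{20}|r_{k+1}-r_k|\le\frac t{20}\big(2|W_{k+1}|+3|W_k|+|W_{k-1}|\big)\le\frac t2\,xg_k .$$
Thus $x\le1+tx/2$, and so $x\le1+t$.

(iii) If $|y|\le1-|b|$, then $Q_b(y\mathbf 1)=0$, so $r=y\mathbf 1$. This settles the case $|y|\le1-t$.

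Next take $b=0$. If $r_0\le1$, induction in (7) gives $r_k\le1$, $U_k(r)\le g_k$ and $s_k\le0$ for all $k$, and hence $y\le1$. For $y>1$ we therefore have $1<r_0\le1+t$, by (ii). By oddness, $|r_0^0(y)-\psi_1(y)|\le t$ for all $y$.

For general $b$, note that $Q_b(r)=Q_0(r+b\delta)$, where $\delta=(1,0,0,\dots)$ has norm one. Monotonicity of $\nabla Q_0$ gives $\langle r^0-r^b,\,r^b+b\delta-r^0\rangle\ge0$, so $\|r^b-r^0\|\le t$. Thus $|r_0^b(y)-\psi_1(y)|\le2t$. This suffices when $|y|>1-t\ge4/5$.

(iv) The function $b\mapsto v_b(y)$ is concave, being a partial maximum of a jointly concave function. At each $b$ it is touched from below by the differentiable function obtained by holding the maximizer fixed. Its derivative is therefore $-\sum_ks_k$, which equals $r_0-y$ by (7). ∎

### A.2. The variance of the interaction

For a sequence $z=(z_k)$ of vectors in $\mathbb R^n$, put $\|z\|^2=\sum_k\eta_k\|z_k\|_2^2$ and $z[i]=(c_i^\top z_k)_k\in\mathcal H$. The $c_i$ are unit vectors, and $\sum_ic_ic_i^\top=M\,\mathrm{diag}(1/m_i)\,M\preceq I/m_0$. Hence
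$$\|z[i]\|\le\|z\|,\qquad\sum_i\|z[i]\|^2\le\|z\|^2/m_0,\qquad\sum_lC_{il}^2\le1/m_0.\tag{8}$$
Fix $b\in[-t,t]^n$, and abbreviate $Q_{b_i},\Gamma_{b_i},v_{b_i}$ to $Q_{(i)},\Gamma_{(i)},v_{(i)}$. For $y\in\mathbb R^n$, define
$$D_y(z)=\sum_i\big\{y_i\langle\mathbf 1,z[i]\rangle-Q_{(i)}(z[i])\big\}-\tfrac12\|z\|^2,$$
$$V_b(y)=\max_zD_y(z),\qquad R_b(y)=V_b(y)-\sum_iv_{(i)}(y_i).$$
The maximum is attained at a unique point, by strong concavity and continuity.

**Lemma A.3.** *Assume (C2). If $y_1,\dots,y_n$ are independent and $\max_iE\rho(y_i)\le\bar\rho$, then $\mathrm{Var}\,R_b(y)\le Cn\bar\rho^{\,2}/t$.*

*Proof.* Steps 1–3 are deterministic. Let $\widehat z$ maximize $D_y$, and put $f_l=\widehat z[l]$.

*Step 1: a bound on the total size.* Since $D_y(\widehat z)\ge D_y(0)=0$, (8) gives
$$\sum_l\Gamma_{(l)}(f_l)\le m_0^{-1}\sum_ly_l\langle\mathbf 1,f_l\rangle .$$
By Lemma A.1(ii) and Young's inequality, both $\sum_l\Gamma_{(l)}(f_l)$ and $V_b(y)$ are at most $C\sum_l\rho(y_l)$. Define
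$$G_i(y)=\rho(y_i)+\frac1t\sum_lC_{il}^2\,\mathcal E(f_l),$$
where the sum includes $l=i$. Lemma A.1(i) and (8) give
$$\sum_iG_i(y)\le\frac Ct\sum_l\rho(y_l).\tag{9}$$

*Step 2: changing one observation.* Fix $i$ and write $G=G_i(y)$. Let $\varphi(x)$ be the value of $V_b$ when $y_i$ is replaced by $x$. We claim that
$$|\varphi(x)-V_b(y)-v_{(i)}(x)|\le CG+C\{G\rho(x)\}^{1/2}\quad\text{for all }x.\tag{10}$$

Put $B_l(u)=Q_{(l)}(f_l+u)-Q_{(l)}(f_l)-\langle\nabla Q_{(l)}(f_l),u\rangle\ge0$. The gradient of $D_y$ vanishes at $\widehat z$, so
$$\varphi(x)-V_b(y)=\max_w\Big\{(x-y_i)\langle\mathbf 1,f_i+w[i]\rangle-\tfrac12\|w\|^2-\sum_lB_l(w[l])\Big\}.$$
With $r=f_i+w[i]$, the expression in braces equals
$$x\langle\mathbf 1,r\rangle-\Gamma_{(i)}(r)+\Pi(r)-\tfrac12\big(\|w\|^2-\|w[i]\|^2\big)-\sum_{l\ne i}B_l(w[l]),\tag{11}$$
where
$$\Pi(r)=-y_i\langle\mathbf 1,r\rangle+\langle r,f_i\rangle-\tfrac12\|f_i\|^2+Q_{(i)}(f_i)+\langle\nabla Q_{(i)}(f_i),r-f_i\rangle .$$
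By parts (ii) and (iii) of Lemma A.1, $|\Pi(r)|\le CG+C\{G\Gamma_{(i)}(r)\}^{1/2}$.

For the upper bound in (10), drop the last two terms of (11). Suppose $\Gamma_{(i)}(r)\ge C'\{\rho(x)+G\}$ for a sufficiently large $C'$. Then Lemma A.1(ii) shows that what remains is at most $0\le v_{(i)}(x)$. For all other $r$, it is at most $v_{(i)}(x)+CG+C\{G\rho(x)\}^{1/2}$.

For the lower bound, take $r=r^{b_i}(x)$ and $w_k=(r-f_i)_k\,c_i$. Then $\|w\|=\|w[i]\|$ and $w[l]=C_{il}(r-f_i)$. Lemma A.2(i) controls $\Pi(r)$, so it remains to bound $B_l(w[l])$ for $l\ne i$.

The contribution of level $k$ to $B_l(w[l])$ is at most
$$\frac{10}{t\eta_k}\,C_{il}^2\,U_k(r-f_i)^2 .$$
It is zero if $b_l+U_k(f_l)$ and $b_l+U_k(f_l+w[l])$ both lie in $[-g_k,g_k]$. Lemma A.2(ii) gives $|U_k(r)|\le(1+2\omega)g_k$. So if $|U_k(f_l)|$ and $|U_k(f_i)|$ are both at most $\omega g_k$, these two numbers are bounded in absolute value by
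$$\{2\omega+\lambda(1+3\omega)\}g_k\le(\lambda+5\omega)g_k=g_k,$$
and the contribution vanishes. Otherwise $|U_k(r-f_i)|\le C\max\{|U_k(f_l)|,|U_k(f_i)|\}$, and this maximum exceeds $\omega g_k$. It follows that
$$B_l(w[l])\le Ct^{-1}C_{il}^2\{\mathcal E(f_l)+\mathcal E(f_i)\}.$$
By (8), the sum over $l\ne i$ is at most $CG$. This proves (10).

*Step 3: removing the term $CG$.* Let $\Delta_i(x)=\varphi(x)-\varphi(0)-v_{(i)}(x)$. We show that
$$\Delta_i(x)^2\le C\rho(x)\,G_i(y)\quad\text{for all }x.\tag{12}$$
Applying (10) at $x$ and at $0$ gives $|\Delta_i(x)|\le CG+C\{G\rho(x)\}^{1/2}$. This proves (12) when $\rho(x)\ge G$.

If $\rho(x)<G$, choose $x_1>|x|$ with $\rho(x_1)=G$. The convex function $\varphi-\varphi(0)$ vanishes at zero and is at most $CG$ at $\pm x_1$. Hence
$$|\varphi(x)-\varphi(0)|\le CG|x|/x_1\le C\{G\rho(x)\}^{1/2},$$
where the last step uses that $\rho(x)/x^2$ is nonincreasing in $|x|$. Also $0\le v_{(i)}(x)\le C\rho(x)\le C\{G\rho(x)\}^{1/2}$. This proves (12).

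*Step 4: decoupling.* Setting $y_i$ to zero changes $R_b(y)$ by $-\Delta_i(y_i)$. The function $\Delta_i(\cdot)$ does not depend on $y_i$. So if $y_i'$ is a copy of $y_i$ that is independent of $y$, then (12) gives
$$E\Delta_i(y_i)^2=E\Delta_i(y_i')^2\le C\,E\rho(y_i')\,EG_i(y).$$
By Step 1, $R_b(y)$ is integrable. The Efron–Stein inequality and (9) now give
$$\mathrm{Var}\,R_b(y)\le\sum_iE\Delta_i(y_i)^2\le Cn\bar\rho^{\,2}/t.\qquad∎$$

### A.3. Proof of Theorem 1

Put $y_i=\sqrt{m_i}\,\epsilon_i/\tau$. Then $\sum_iy_ic_i=MY/\tau$ and $E\rho(y_i)\le\bar\rho:=(\nu/\tau)^\alpha$. Expanding the square in (2) gives
$$L(b)=\tfrac12\|\mathbf 1\|^2\|MY/\tau\|_2^2-V_b(y).$$
For the vector $b$ in (3), we have $a^\top\epsilon=(A\tau/t)\,b^\top y$. By Lemma A.2(iv),
$$a^\top\epsilon-T(a)=\frac{A\tau}{2t}\sum_i\int_{-b_i}^{b_i}r_0^u(y_i)\,du+\frac{A\tau}{2t}\{R_b(y)-R_{-b}(y)\}.$$
Each integral is odd in $y_i$. The last term is odd in $y$, because $R_b(-y)=R_{-b}(y)$. This proves the symmetry, and it shows that every term has mean zero.

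By Lemma A.2(iii), the $i$th term of the first sum, including its prefactor, equals $a_i\psi_{\tau_i}(\epsilon_i)+\zeta_i$ with $|\zeta_i|\le3t|a_i\psi_{\tau_i}(\epsilon_i)|$. The $\zeta_i$ are independent with mean zero, so $E(\sum_i\zeta_i)^2\le9t^2s_\tau^2$.

By Lemma A.3, the last term has standard deviation at most $CA\tau t^{-3/2}\sqrt n\,\bar\rho$. Since $A\le\|a\|_\infty/\sqrt{m_0}$, (5) follows. The intercept was not used. ∎

### A.4. Proof of Theorem 2

Keep $y$ and $\bar\rho$ as in A.3, and put $u_i=\tau_i\,r_0^0(y_i)$.

**Lemma A.4.** *Under (C1) and (C2), $E\|\widetilde\epsilon-Mu\|_2^2\le Cn\tau^2\bar\rho^{\,2}/t$.*

*Proof.* Take $b=0$. Write $r^{(i)}=r^0(y_i)$ and $\widetilde z_k=\sum_ir_k^{(i)}c_i$, so that $\tau\widetilde z_0=Mu$. Define $\widetilde B_i$ as $B_i$ was defined above, but with base point $r^{(i)}$. The conditions $y_i\mathbf 1-\nabla Q_0(r^{(i)})=r^{(i)}$ give
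$$D_y(z)=\text{constant}-\tfrac12\|z-\widetilde z\|^2-\sum_i\widetilde B_i(z[i]-r^{(i)}).$$
The maximizer therefore satisfies
$$\|\widehat z-\widetilde z\|^2\le2\sum_i\widetilde B_i(\widetilde z[i]-r^{(i)}).\tag{13}$$

Fix $i$, and let $S_k=\sum_{l\ne i}C_{il}U_k(r^{(l)})$. Then
$$\widetilde B_i(\widetilde z[i]-r^{(i)})\le\sum_k\frac{10S_k^2}{t\eta_k}\Big[I\{|U_k(r^{(i)})|>\omega g_k\}+I\{|S_k|>(1-\omega)g_k\}\Big].\tag{14}$$
The variable $S_k$ is independent of $r^{(i)}$. Its summands are independent, symmetric and bounded by $\lambda(1+t)g_k\le(1-4\omega)g_k$.

We next check that $|U_k(r^0(x))|\le C\min(|x|,|x|^{\alpha-1})$ for all $k$ and $x$. For $|x|\le1$, this holds because $r^0(x)=x\mathbf 1$. For $2^p\le|x|<2^{p+1}$, Lemma A.2 bounds the left side by $2g_p+C\eta_p^{1/2}\|r^0(x)\|\le C|x|^{\alpha-1}$.

Put $q=\alpha/(\alpha-1)>2$. The absolute moments of $U_k(r^{(l)})$ of orders $2$ and $q$ are thus at most $C\bar\rho$. By Khintchine's inequality, Jensen's inequality and (8), the same holds for $S_k$. The first indicator in (14) therefore contributes, in expectation, at most
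$$Ct^{-1}\bar\rho^{\,2}\sum_k\eta_k^{-1}g_k^{-q}\le Ct^{-1}\bar\rho^{\,2}\sum_k2^{(2-2\alpha)k}\le C\bar\rho^{\,2}/t .$$

For the second indicator we use the Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Proposition 6.7). It states that a sum $S$ of independent symmetric variables bounded by $B$ satisfies $P(|S|>2x+B)\le4P(|S|>x)^2$. For $x\ge(1-\omega)g_k$, we have $x-(1-4\omega)g_k\ge3\omega x$, and so
$$P(|S_k|>x)\le4P(|S_k|>3\omega x/2)^2\le C\bar\rho^{\,2}x^{-2q}.$$
The second indicator thus contributes at most $Ct^{-1}\bar\rho^{\,2}\sum_k\eta_k^{-1}g_k^{2-2q}\le C\bar\rho^{\,2}/t$.

Insert these bounds into (13) and keep only level zero, for which $\eta_0=1$. ∎

Under the assumptions of Theorem 2, $s_\tau^2\ge c_0/n$ for large $n$. Also $t\to0$ and $t^{-3/2}\tau^{1-\alpha}\to0$, so the right side of (5) is $o(s_\tau)$. The variables $a_i\psi_{\tau_i}(\epsilon_i)$ are independent, centered and uniformly $O(\tau/n)=o(s_\tau)$. Lindeberg's theorem gives the normal limit.

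Let $\Omega=M\,\mathrm{diag}(a_i^2/m_i^2)\,M$, whose operator norm is $O(n^{-2})$. By Lemma A.4 and the triangle inequality,
$$|\widehat s-(u^\top\Omega u)^{1/2}|=O_p(n^{-1/2}t^{-1/2}\tau^{1-\alpha})=o_p(s_\tau).$$
The $u_i$ are independent, symmetric and bounded by $C\tau$. By Lemma A.2(iii),
$$E(u^\top\Omega u)=\sum_i\frac{a_i^2}{m_i^2}\sum_lM_{il}^2Eu_l^2\ge\sum_ia_i^2Eu_i^2\ge(1-3t)^2s_\tau^2 .$$
This expectation is also $O(\tau^{2-\alpha}/n)$. Finally,
$$\mathrm{Var}(u^\top\Omega u)\le C\tau^2\sum_i(\Omega^2)_{ii}Eu_i^2\le C\tau^2\|\Omega\|\,E(u^\top\Omega u).$$
Since $\tau^2/n\to0$, the ratio of $u^\top\Omega u$ to its mean tends to one in probability. Hence $\widehat s/s_\tau\ge1-o_p(1)$ and $\widehat s=O_p(n^{-1/2}\tau^{1-\alpha/2})$. The coverage statement follows. ∎

### A.5. Proof of Theorem 3

Take $n/4$ strata, each with a treated cell and a control cell of two observations. Let the column space of $Z$ consist of all vectors that are constant on cells. Every leverage is then $1/2$.

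Let $\beta_1^*$ be the average over strata of the treated mean minus the control mean. This functional vanishes on constant vectors, so it is a slope coefficient in a suitable basis containing the intercept. It has weights $a_i=\pm2/n$.

Put $J=\nu n^{1/\alpha}/2$ and $\epsilon_i=\zeta_i+\nu N_i/2$, with all terms independent. Here $N_i$ is standard normal, and $\zeta_i$ equals $J$ or $-J$ with probability $1/(2n)$ each and is zero otherwise. Minkowski's inequality gives $E|\epsilon_i|^\alpha\le\nu^\alpha$. Revealing the $N_i$ can only help, so we subtract them from the responses.

Give the cell means independent uniform priors on $\{0,J\}$. Call a cell *ambiguous* if its responses are $(0,J)$ or $(J,0)$. Each of these outcomes has probability $(1-1/n)/(2n)$ under either value of the mean. There are $n/2$ cells, so some cell is ambiguous with probability at least $1-e^{-3/8}>2/7$.

On this event, condition on the data and on all cell means except that of the first ambiguous cell. Then $\beta_1^*$ takes two equally likely values that are $4J/n$ apart. Any estimator errs by at least $2J/n=\nu n^{1/\alpha-1}$ for one of them. The prior probability of such an error is therefore at least $1/7$. ∎

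### A.6. Proof of Proposition 1

We use two known results.

*(a) Selection.* Kyng et al. (2020), building on Marcus et al. (2015), prove the following. For vectors $w_e$ and independent, finitely supported real random variables $\chi_e$, there is an outcome for which
$$\Big\|\sum_e(\chi_e-E\chi_e)w_ew_e^\top\Big\|\le4\Big\|\sum_e\mathrm{Var}(\chi_e)(w_ew_e^\top)^2\Big\|^{1/2}.$$
Suppose $\|w_e\|_2^2\le\kappa$ and $\sum_ew_ew_e^\top\preceq BI$. Taking Bernoulli variables, we obtain for each $\pi\in[0,1]$ a subset $S$ with
$$\Big\|\sum_{e\in S}w_ew_e^\top-\pi\sum_ew_ew_e^\top\Big\|\le2\sqrt{B\kappa}.\tag{15}$$

*(b) Expanders.* There are absolute constants $D$ and $\gamma\in(0,1]$ such that, for every $n\ge2$, some graph on $\{1,\dots,n\}$ is a disjoint union of matchings $F_1,\dots,F_D$ and satisfies
$$\sum_{\{i,l\}\text{ an edge}}(u_i-u_l)^2\ge\gamma\|u\|_2^2\quad\text{whenever }\sum_iu_i=0 .$$
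This follows by edge-coloring a bounded-degree expander (Hoory et al., 2006; Alon, 2021).

Let $h=\max_iH_{ii}$. Take an orthonormal basis of the part of the column space of $Z$ that is orthogonal to the intercept, and let $x_i$ be the rows of the basis matrix. Then
$$\sum_ix_i=0,\qquad\sum_ix_ix_i^\top=I,\qquad\|x_i\|_2^2\le h .$$
For $e=\{i,l\}$ with $i<l$, put $x_e=x_i-x_l$. For a set $F$ of pairs, put $\mathcal G(F)=\sum_{e\in F}x_ex_e^\top$. We have $\|x_e\|_2^2\le4h$, and $\mathcal G(F)\preceq2I$ for every matching $F$. By (b), $\sum_r\mathcal G(F_r)\succeq\gamma I$.

Set $\pi=\gamma/(16D^2)$. We choose subsets $S_r\subset F_r$ for $r=1,\dots,D$ in turn. Let $F_r'$ consist of the edges of $F_r$ that meet no edge of $S_1,\dots,S_{r-1}$.

For $e=\{i,l\}\in F_r'$, form a vector $w_e$ by stacking blocks. The first block is $x_e$. For each $r'>r$ there are two more blocks: the vector $x_{e'}$ of the edge $e'\in F_{r'}$ at $i$, and that of the edge at $l$. A block is zero if the edge does not exist.

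There are at most $2D$ blocks. An edge $e'$ occurs at most twice in a given block position, so every diagonal block of $\sum_ew_ew_e^\top$ has norm at most $4$. Hence (15) applies with $B=8D$ and $\kappa=8Dh$. It gives $S_r\subset F_r'$ with error at most $\delta=16D\sqrt h$.

Reading off the diagonal blocks shows two things. First, $\mathcal G(S_r)\succeq\pi\mathcal G(F_r')-\delta I$. Second, for $r'>r$, the edges of $F_{r'}$ that meet $S_r$ have $\mathcal G\preceq2(4\pi+\delta)I$. The second fact gives $\mathcal G(F_r')\succeq\mathcal G(F_r)-2D(4\pi+\delta)I$ for every $r$. The union $S=\bigcup_rS_r$ is a matching, and
$$\mathcal G(S)\succeq\big[\pi\{\gamma-2D^2(4\pi+\delta)\}-D\delta\big]I\succeq\frac{\pi\gamma}3I$$
once $h$ is below an absolute constant.

Apply (15) twice more to the vectors $x_e$: with proportion $1/3$ on $S$, and then with proportion $1/2$ on the rest. This splits $S$ into $P_1,P_2,P_3$ with $\mathcal G(P_u)\succeq(\pi\gamma/10)I$, again for small $h$. In any matching that contains some $P_u$, every leverage of the differenced design is at most $40h/(\pi\gamma)$. This is at most $1/3$ when $h\le h_0$ and $h_0$ is small enough. ∎

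### A.7. Proof of Theorem 4

By (6),
$$\widehat\beta_j^{\,avg}-\beta_j^*=\frac1n\sum_{r=1}^{3n}\Big\{\sum_{\{i,l\}\in E_r}(a_i-a_l)(\epsilon_i-\epsilon_l)-T_r\Big\}.$$
Each differenced model satisfies (C1) with $2\nu$ in place of $\nu$. By Proposition 1 and (4), it satisfies (C2) with $m_0=2/3$ and $\lambda=1/2$, so that $\omega=1/10$. Its weights are bounded by $2K/n$.

By Theorem 1, each term in braces has mean zero and standard deviation at most $CK\nu/\sqrt n$, where $C$ depends only on $\alpha$. Minkowski's inequality gives the risk bound, and Chebyshev's inequality gives the coverage. ∎
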